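# Separability of the Training Sample in Transformation Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that two classes are normal with a common covariance matrix after unknown monotone transformations of $d$ predictors. We ask when monotone transformations can be chosen to make a training sample of size $n$ linearly separable. The priors and the Mahalanobis distance are fixed, and the eigenvalues of the latent correlation matrix are bounded away from zero and infinity. If the limit of $(d\log d)/n$ exceeds an explicit constant, separation is possible with probability tending to one. Below a second explicit constant, every transformed linear rule misclassifies a positive fraction of the sample. The first constant is the exact threshold when all marginal mean shifts tend to zero, and the second when the Bayes rule involves one predictor. The first is also the known threshold for $d/n$ for linear rules, so that each free transformation is then worth $\log d$ linear coefficients.

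*Some key words:* Additive isotonic model; Gaussian copula; Linear separability; Monotone transformation; Phase transition; Semiparametric discriminant analysis.

## 1. INTRODUCTION

Lin & Jeon (2003) proposed transforming each predictor monotonically before applying normal-theory discriminant analysis, and obtained the transformations from marginal quantiles. High-dimensional versions do the same (Han et al., 2013; Mai & Zou, 2015). One could instead choose the transformations jointly to fit the labels, as in additive isotonic modelling (Bacchetti, 1989). Such a fit degenerates if some transformations separate the training classes completely, although the populations overlap. We ask when this happens.

For well-conditioned latent correlations and a fixed distance between the classes, we show that the critical sample size is of order $d\log d$. We give the best possible constants on both sides, and they do not depend on the correlations. The problem and earlier work are described in §2, and the result is stated in §3. Examples follow in §4 and a discussion in §5. The proofs are in the appendices.

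## 2. THE SEPARABILITY PROBLEM

### 2.1. Notation

Let $(x^i,y^i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$, with positive class probabilities $w_+$ and $w_-$. We consider Case 1 of Lin & Jeon (2003). There are strictly monotone functions $g_j$ such that $Z=(g_1(X_1),\dots,g_d(X_d))$ satisfies
$$Z\mid Y=y\ \sim\ N(y\mu/2,\,Q),$$
where $Q$ is a correlation matrix. Put $\beta=Q^{-1}\mu$, $\Delta^2=\mu^TQ^{-1}\mu$ and $S=\beta^TZ$. The log odds are $S+\log(w_+/w_-)$, and $S\sim N(y\Delta^2/2,\Delta^2)$ in class $y$.

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The variable $G$ is standard normal and independent of $(X,Y)$, with distribution function $\Phi$ and density $\phi$.

### 2.2. Separation by transformation

**Definition 1.** A transformed linear rule is the sign of $f(x)=b_0+\sum_jb_j\tilde g_j(x_j)$, where the $b_j$ are real and the $\tilde g_j$ are strictly monotone. It misclassifies observation $i$ if $y^if(x^i)\le0$. The sample is *separable by transformation* if some such rule misclassifies no observation.

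The Bayes rule has this form. Separability depends only on the labels and the coordinatewise ranks. When it holds, the conditional likelihood of the additive monotone logistic model has supremum one.

### 2.3. Relationship with earlier work

Cover (1965) showed that linear rules separate randomly labelled points up to $n\sim2d$. Candès & Sur (2020) found the threshold for logistic models with Gaussian predictors, and Mignacco et al. (2020) and Deng et al. (2022) found it for two normal classes.

Montanari & Saeed (2022) and Montanari et al. (2023) extended such results to non-Gaussian features. They require light tails, a number of features proportional to $n$, and asymptotic normality of the relevant linear combinations. The rules of Definition 1 form an infinite-dimensional class with heavy-tailed and far from normal members, so those theorems do not apply. We do borrow their idea of comparing free energies through finite-dimensional normal approximation.

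Sums of monotone functions also model neurons with parallel synapses. Song & Benna (2025) observed numerically that, for random patterns and labels, their capacity grows faster than linearly in $d$. The abstract of a Fields Institute talk, 'How multiple synapses increase a neuron's classification capacity', reports work in progress towards an explanation. We know of no published threshold for correlated or informative predictors.

## 3. THE THRESHOLD

### 3.1. Two constants

Define
$$\gamma_0=\inf_{\psi}E\{G-Y\psi(S)\}_+^2,\qquad \gamma_1=\inf_{a,b\in\mathbb R}E\{G-Y(aS+b)\}_+^2, \tag{1}$$
where $\psi$ ranges over measurable functions. Both depend only on $\Delta$ and $w_+$, and $\gamma_0\le\gamma_1\le1/2$. Since $E(G-t)_+^2+E(G+t)_+^2\ge1$, the constant $\gamma_0$ is at least the Bayes error, and hence positive. The value $\psi=\psi(s)$ of the minimiser solves
$$\log\frac{E(G+\psi)_+}{E(G-\psi)_+}=s+\log\frac{w_+}{w_-}, \tag{2}$$
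so it increases with $s$. For linear rules in $Z$, the known separability threshold is $d/n=\gamma_1$.

### 3.2. The main result

Parts (a) and (d) of the following theorem are proved in Appendix 2, and parts (b) and (c) in Appendix 3.

**Theorem 1.** *Fix $w_+\in(0,1)$, $\Delta\ge0$ and $\kappa>1$. Suppose that the eigenvalues of $Q$ lie in $[1/\kappa,\kappa]$, and that $n,d\to\infty$ with $(d\log d)/n\to\gamma\in(0,\infty)$.*

*(a) If $\gamma>\gamma_1$, the sample is separable by transformation with probability tending to one.*

*(b) If $\gamma<\gamma_0$, there is $c>0$ such that, with probability tending to one, every transformed linear rule misclassifies at least $cn$ observations.*

*(c) If $\max_j|\mu_j|\to0$, the conclusion of (b) holds for every $\gamma<\gamma_1$.*

*(d) If $\beta$ has only one nonzero component, the conclusion of (a) holds for every $\gamma>\gamma_0$.*

By (c) and (d), neither of the constants in (a) and (b) can be improved.

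### 3.3. Outline of the argument

A monotone function can respond to noise at each of about $\log n$ scales of tail probability. Almost all these scales lie in the intermediate tails. Events there are rare enough for the correlations to disappear, yet frequent enough for a central limit theorem across predictors. This part of a rule behaves like a Gaussian design with $d\log n$ degrees of freedom. The rest of the rule need not be normal, but it has entropy $o(n)$ and can be treated as a fixed function. Optimising that function produces (1).

The comparison with a Gaussian design controls only average losses. To obtain exact separation we reserve a small fraction of the predictors and show that they can repair all remaining errors.

## 4. EXAMPLES

*Example 1. No signal.* If $\Delta=0$ and $w_+=1/2$, then $\gamma_0=\gamma_1=1/2$. The critical sample size is $2d\log d$ for every $Q$ allowed by the theorem. Here the proof permits all the components $b_j\tilde g_j$ to be increasing, as in the model of Song & Benna (2025).

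*Example 2. Many weak predictors.* If $\max_j|\mu_j|\to0$ and $w_+=1/2$, the critical sample size is $(d\log d)/\gamma_1$. By symmetry and convexity we may take $b=0$ in (1), which gives
$$\gamma_1=\min_{0\le t<1}\frac{E(G-t\Delta/2)_+^2}{1-t^2},\qquad E(G-x)_+^2=(1+x^2)\Phi(-x)-x\phi(x).$$
For $\Delta=1,2$ and $4$ the values are about $0.43$, $0.27$ and $0.05$.

*Example 3. One relevant predictor.* If $\beta$ has one nonzero component, the critical sample size is $(d\log d)/\gamma_0$. The left-hand side of (2) grows quadratically, so the minimiser is not affine and $\gamma_0<\gamma_1$. Thus the threshold depends on how the signal is spread over the predictors, which is not so for linear rules.

## 5. DISCUSSION

In the regime of Theorem 1 we have $d/n\to0$, so linear discriminant analysis with the true transformations attains the Bayes risk. Yet for $\gamma>\gamma_1$ a rule with jointly fitted transformations can have no training error at all. This supports the choice of Lin & Jeon (2003) to take the transformations from the margins.

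The lower eigenvalue bound cannot be dropped. If two predictors are so highly correlated that their ranks coincide, a difference of two increasing functions fits any labels.

The theorem is a first-order result, and we have not studied its finite-sample accuracy. For signals covered by neither (c) nor (d) it only confines the transition to $[\gamma_0,\gamma_1]$. Unequal covariance matrices and quadratic rules are not treated.

## APPENDIX 1

### Approximation by a Gaussian design

We work with $z^i=g(x^i)$, and note that $(d\log n)/n\to\gamma$. All objects may depend on $n$, so limits proved for arbitrary sequences are uniform. Positive constants $C$ and $c$ do not depend on $n$. The Euclidean norm is $|\cdot|$, the $\ell_p$ norm is $|\cdot|_p$, and $H_p=\sum_{i\le p}1/i$. We have $|\mu|^2,|\beta|^2\le\kappa\Delta^2$. With $P_0$ and $E_0$ referring to $Z\sim N(0,Q)$,
$$E\varphi(Z,Y)=\sum_yw_yE_0\{\varphi(Z,y)\exp(yS/2-\Delta^2/8)\}. \tag{A1}$$

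Besides standard inequalities (Boucheron et al., 2013), we use three results. First, by Chen et al. (2015, Theorem 1), nonnegative functions $F_j=F_j(Z_j)$ satisfy
$$\prod_j(E_0F_j^{1/\kappa})^{\kappa}\le E_0\prod_jF_j\le\prod_j(E_0F_j^{\kappa})^{1/\kappa}. \tag{A2}$$
The same holds if $F_j$ is a function of the $j$th coordinates of $n$ independent copies of $Z$.

Secondly, let the matrix $\Gamma$ and the vectors $G_1,G_2$ have independent standard normal entries. If $u$ and $v$ range over compact sets and $\varphi$ is continuous, then
$$\mathrm{pr}\big[\min_u\max_v\{u^T\Gamma v+\varphi(u,v)\}<t\big]\le2\,\mathrm{pr}\big[\min_u\max_v\{|v|G_1^Tu+|u|G_2^Tv+\varphi(u,v)\}\le t\big] \tag{A3}$$
(Gordon, 1988; Thrampoulidis et al., 2015).

Thirdly, let $\Pi$ be the projection on $\{0\le v_1\le\dots\le v_p\}$, which is the positive part of isotonic regression. If the entries of a fixed $x\in\mathbb R^p$ are put in uniformly random order, the squared norm of the projection is distributed as
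$$\sum_A\frac1{\#A}\Big(\sum_{i\in A}x_i\Big)_+^2, \tag{A4}$$
where $A$ runs over the cycles of a uniform random permutation (Spitzer, 1956). In particular $E|\Pi x|^2=H_p/2$ if the entries are independent, identically distributed and symmetric with unit variance (Soloff et al., 2019).

For a tuple $h=(h_1,\dots,h_d)$ of functions on $\mathbb R$, let $\|h_j\|$ be the standard Gaussian $L_2$ norm, and put
$$\|h\|^2=\sum_j\|h_j\|^2,\qquad U_h(z)=\sum_j\{h_j(z_j)-E_0h_j\}.$$
The Hadamard powers of $Q$ have eigenvalues at most $\kappa$, so Hermite expansion gives
$$E_0U_h^2\le\kappa\|h\|^2. \tag{A5}$$
If $\|h\|$ and $\max_j\sup|h_j|$ are bounded, (A2) bounds $E_0\exp(tU_h)$ for each fixed $t$. By (A1), all moments of $U_h$ are then bounded under the true law too.

Let $W(h)=\sum_jW_j(h_j)$, where the $W_j$ are independent white noises, independent of the data, with $\mathrm{var}\,W_j(h_j)=\|h_j\|^2$. Let $W^1,\dots,W^n$ be independent copies of $W$.

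Put $t_l=\Phi^{-1}(1-2^{-l})$, and choose integers $l_1<l_2<l_3$ with
$$2^{-l_1}\asymp\frac1{\log n},\qquad2^{-l_2}\asymp\frac{\log^3n}{n},\qquad2^{-l_3}\asymp\frac{(\log n)^{1/2}}{n}.$$
Call a set $\Theta$ of tuples *thin* if each $r\in\Theta$ has $\|r\|\le1$, each $r_j$ vanishes on $[-t_{l_1},t_{l_1}]$, and $\sup|r_j|\to0$ uniformly in $j$ and $r$. A tuple $q$ of bounded norm is *compatible* with $\Theta$ if all $q_j$ are linear, or if $q_jr_j=0$ for all $j$ and $r\in\Theta$. Let $\chi$ consist of $Y$, $S$ and a fixed number of variables $U_q$ with $q$ compatible.

**Lemma 1.** *If $\Theta$ is thin, $p$ is fixed and $r^1,\dots,r^p\in\Theta$, the bounded Lipschitz distance between the laws of $(\chi,U_{r^1},\dots,U_{r^p})$ and $(\chi,W(r^1),\dots,W(r^p))$ tends to zero.*

*Proof.* By (A1) and uniform integrability we may work under $P_0$ and omit $Y$. By (A5), setting linear functions $q_j$ to zero outside $[-t_{l_1},t_{l_1}]$ changes $U_q$ by $o_p(1)$. This applies to $S$ as well. By tightness and the Cramér–Wold device, it remains to show that
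$$E_0e^{\mathrm i(U_q+U_r)}-e^{-\|r\|^2/2}E_0e^{\mathrm iU_q}\to0 \tag{A6}$$
when $r$ is a fixed linear combination of $r^1,\dots,r^p$, the norm of $q$ is bounded and $q_jr_j=0$.

Write $Z=\zeta+\kappa^{-1/2}e$, with $\zeta\sim N(0,Q-I/\kappa)$ and $e\sim N(0,I)$ independent. Let $E'$ denote expectation given $\zeta$, under which the $Z_j$ are independent. Gaussian hypercontractivity (Nelson, 1973) bounds the $L_2$ norm of $E'|r_j|$ by the $L_{2-1/\kappa}$ norm of $r_j$. The support of $r_j$ has vanishing probability, so Hölder's inequality gives $\sum_jE_0(E'|r_j|)^2\to0$.

Since $(e^{\mathrm iq_j}-1)(e^{\mathrm ir_j}-1)=0$, comparing the products factor by factor gives
$$|E'e^{\mathrm i(U_q+U_r)}-E'e^{\mathrm iU_q}E'e^{\mathrm iU_r}|\le\sum_jE'|q_j|\,E'|r_j|=o_p(1).$$
The correlation matrix of $\zeta$ has eigenvalues at most $\kappa+1$, so the analogue of (A5) gives $E'U_r=o_p(1)$. The variable $\sum_jE'r_j^2$ has mean $\|r\|^2$ and variance at most $\kappa\sum_jE_0r_j^4\to0$. Hence the conditional variance of $U_r$ is $\|r\|^2+o_p(1)$. Its terms are uniformly small, so $E'e^{\mathrm iU_r}=e^{-\|r\|^2/2}+o_p(1)$ by Lindeberg's theorem. This proves (A6). ∎

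**Lemma 2.** *Let $\pi$ be a probability measure on a thin set, and fix $\theta>0$. Let $\ell(\chi,u)\ge0$ be such that $e^{-\theta\ell}$ is Lipschitz and $\ell(\chi,U_r)$ and $\ell\{\chi,W(r)\}$ have bounded second moments, all uniformly. Put*
$$\Lambda=-\frac1{\theta n}\log\int\exp\Big[-\theta\sum_i\ell\{\chi^i,U_r(z^i)\}\Big]\pi(dr),$$
*and define $\Lambda'$ with $W^i(r)$ in place of $U_r(z^i)$. Then $E\Lambda-E\Lambda'\to0$.*

*Proof.* Replace the observations one at a time. Conditionally on the other observations, each replacement changes the expected logarithm by $E\log A'-E\log A$, where
$$A=\int e^{-\theta\ell(\chi,U_r)}\nu(dr)$$
for some probability measure $\nu$, and $A'$ is defined with $W(r)$. Writing $A^p$ as an integral against $\nu^{\otimes p}$, Lemma 1 gives $EA^p-EA'^p\to0$ for each $p$, uniformly in $\nu$.

Both variables lie in $(0,1]$, and their logarithms have bounded second moments by Jensen's inequality. Truncating the logarithm and approximating it by polynomials shows that each of the $n$ changes is $o(1)$ uniformly. ∎

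We next discretise. Fix an integer $k$. For $1\le l<l_3$, divide the block $(t_l,t_{l+1}]$ into $k$ intervals of equal normal probability. These intervals, the half-line $(t_{l_3},\infty)$ and their mirror images are the *cells*. The space $\mathcal V$ of tuples constant on cells has dimension at most $Ckn$.

Let $\mathcal H$ be the set of tuples of monotone functions with $h_j(0)=0$, $|h_j|\le1$ and $\|h\|\le1$. On each cell let $\bar h_j$ be the infimum of $|h_j|$, with the sign of $h_j$. Then $\bar h\in\mathcal H\cap\mathcal V$. For fixed $M$ put
$$\|U\|_n=n^{-1}\sum_i1\{|S^i|\le M+1\}\,|U(z^i)|.$$

Let $T=\{t_{l_1}<|z|\le t_{l_2}\}$. We need two cones.

- The cone $\mathcal R$ consists of the tuples $(h_j1_T)$ with $h\in\mathcal V$, each $h_j$ monotone and $h_j(0)=0$.
- The cone $\mathcal C$ consists of the nondecreasing functions of one variable that vanish on $[-t_{l_1},t_{l_1}]$, are constant on cells, and are constant on each of the two half-lines $|z|>t_{l_2}$.

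For a cone, let $\Omega(\cdot)$ be the supremum of the white noise over its elements of norm at most one. This is a 1-Lipschitz function of the noise, so its variance is at most one.

**Lemma 3.** *With constants that may depend on $M$ but not on $k$ or $\eta$:*

*(i) $\sup_{h\in\mathcal H}\|h-\bar h\|^2\le2/k+o(1)$;*

*(ii) $E\sup_{h\in\mathcal H}\|U_{h-\bar h}\|_n\le Ck^{-1/4}+o(1)$;*

*(iii) $E\sup\{\|U_v\|_n:v\in\mathcal V,\ \|v\|\le\eta\}\le Ck^{1/2}\eta$;*

*(iv) $E\Omega(\mathcal C)\ge\{1-Ck^{-1/4}-o(1)\}(\log n)^{1/2}$ and $E\Omega(\mathcal R)\le\{1+o(1)\}(\gamma n)^{1/2}$.*

*Proof.* By monotonicity,
$$\sum_l2^{-l-2}\{h_j(t_{l+1})^2+h_j(-t_{l+1})^2\}\le\|h_j\|^2.$$
The oscillations of $h_j$ over the cells of block $l$ sum to at most $|h_j(t_{l+1})|$, and each such cell has probability $2^{-l-1}/k$. Since $d2^{-l_3}\to0$, (i) follows.

For signed measures $\nu_j$, let $K_{jl}$ be the supremum of $|\nu_j(I)|$ over intervals $I$ within one cell of block $l$ or of its mirror image. On each cell, write $h_j-\bar h_j$ as an integral of indicators of its level sets. The preceding bounds and the Cauchy–Schwarz inequality give
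$$\Big|\sum_j\int_{|z|\le t_{l_3}}(h_j-\bar h_j)\,d\nu_j\Big|\le\|h\|\Big(\sum_{j,l}2^{l+3}K_{jl}^2\Big)^{1/2}. \tag{A7}$$

On $\{|S|\le M+1\}$ the law of $Z$ has a bounded density with respect to $P_0$. By (A5), symmetrisation and contraction, the left-hand side of (ii) is at most
$$C\sup_h\|h-\bar h\|+\frac2nE\sup_h\sum_i\epsilon_i1\{|S^i|\le M+1\}U_{h-\bar h}(z^i),$$
with independent random signs $\epsilon_i$. In the second term, the centring constants contribute $O\{(d/n)^{1/2}\}$ and the outermost cells contribute $O(d2^{-l_3})$.

For the rest, use (A7) with the signed empirical measures. A cell of block $l$ contains on average at most $Cn2^{-l}/k$ points, and this bound exceeds one for large $n$. Doob's inequality in $L_4$, summed over the $2k$ cells, gives $EK_{jl}^4\le Ck(n2^{-l}/k)^2$. Hence $EK_{jl}^2\le Ck^{-1/2}n2^{-l}$, and (ii) follows.

For (iii), the same symmetrisation and an orthonormal expansion give the bound $C\eta\{1+(\dim\mathcal V/n)^{1/2}\}$.

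For (iv), define $\mathcal C'$ like $\mathcal C$, but with intervals of probability $2^{-l_2}$ in place of cells. It is isometric to a product of two cones $\{0\le v_1\le\dots\le v_p\}$ with $p=2^{l_2-l_1}$. Thus $E\Omega(\mathcal C')^2=H_p\sim\log n$. The map $r\mapsto\bar r$ sends $\mathcal C'$ into $\mathcal C$ without increasing norms. Inequality (A7) applies to white noise acting on step functions, now with $EK_{jl}^2\le Ck^{-1/2}2^{-l}$. This gives the first bound.

Within $T$ the cells are unions of intervals of probability $2^{-l_2}/k$. Therefore $\Omega(\mathcal R)^2\le\sum_j\max(\Omega_{j+},\Omega_{j-})^2$, where the variables for the two directions have variance at most one and second moment $H_p$, with $p\le k2^{l_2}$. Each term has mean at most $(H_p^{1/2}+2)^2$, which gives the second bound. ∎

## APPENDIX 2

### Proof of Theorem 1(a) and (d)

The repair step rests on a property like that of Kashin (1977) for random subspaces. Its proof uses a net obtained by random rounding, a device also used by Livshyts (2021).

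**Lemma 4.** *Let $\xi^1,\dots,\xi^n$ be independent centred normal vectors of dimension $d_0\asymp n/\log n$, with unit variances and covariance eigenvalues at most $\kappa$. Let $\mathcal K\subset\mathbb R^n$ be the cone of vectors $\{\sum_ju_j(\xi_j^i)\}_{i\le n}$ with all $u_j$ nondecreasing. With probability tending to one, every $v$ in the polar cone of $\mathcal K$ satisfies $|v|_{4/3}\le Cn^{-1/4}|v|_1$.*

*Proof. Step 1: The largest entries.* Let $\Xi$ have rows $\xi^i$, and put $s=\lceil n/\log^3n\rceil$. Its operator norm is at most $Cn^{1/2}$ with probability tending to one. For a unit vector $x$, Gaussian concentration gives $|(\Xi^Tx)_+|\ge d_0^{1/2}/2$ except with probability $e^{-cd_0}$.

The $s$-sparse unit vectors have a $1/n$-net of size $(3n^2)^s=e^{o(d_0)}$. We may therefore assume that $|(\Xi^Tx)_+|\ge d_0^{1/2}|x|/3$ for all $s$-sparse $x$.

Let $v\ne0$ be in the polar cone, so that $\Xi^Tv\le0$. Write $v=v'+v''$, where $v'$ contains the $s$ entries of largest modulus. Then $|(\Xi^Tv')_+|\le|\Xi^Tv''|$, whence $|v'|^2\le C|v''|^2\log n$. Normalise so that $|v''|^2=n$. The squared entries of $v''$ are at most $|v'|^2/s\le b$, where $b=\log^5n$. Consequently
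$$\sum_i\min(v_i^2,b)\ge n,\qquad|v|_{4/3}\le s^{1/4}|v'|+n^{1/4}|v''|\le2n^{3/4}. \tag{A8}$$
It remains to show that $|v|_1\ge\varepsilon n$ for some fixed $\varepsilon>0$.

*Step 2: One fixed vector.* Let $\mathcal E_j(x)$ be the squared norm of the projection of $x$ on the cone of vectors $\{u(\xi^i_j)\}_{i\le n}$ with $u$ odd and nondecreasing. The signs $\epsilon_i$ of the $\xi_j^i$ are independent of the order of their moduli. Hence $\mathcal E_j(x)$ is distributed as (A4) with $\epsilon_ix_i$ in place of $x_i$. We claim that, for some $c_1\in(0,1)$ and large $n$,
$$\sum_i\min(x_i^2,b)\ge n/4\quad\text{implies}\quad Ee^{-\mathcal E_j(x)}\le n^{-c_1}. \tag{A9}$$

Call a cycle long if it has at least $b^3$ elements. By Hoeffding's inequality for sampling without replacement, every long cycle has $\sum_Ax_i^2\ge\#A/8$, except with probability $ne^{-b/32}$. Given such cycles, their terms in (A4) are independent. Each is at least $1/16$ with probability at least $1/24$, by symmetry and the Paley–Zygmund inequality. So, for an absolute constant $t<1$,
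$$Ee^{-\mathcal E_j(x)}\le Et^{N-N'}+ne^{-b/32},$$
where $N$ counts all cycles and $N'$ those that are not long.

Now $N$ is a sum of independent Bernoulli variables with means $1/i$, so $Et^{2N}\le n^{-(1-t^2)}$. The factorial moments of $N'$ are at most those of a Poisson variable with mean $O(\log\log n)$ (Arratia et al., 2003, Ch. 1), so $Et^{-2N'}=n^{o(1)}$. The Cauchy–Schwarz inequality gives (A9).

Put $\eta^2=c_1/6$. For $x$ as in (A9), Markov's inequality and (A2) yield
$$\mathrm{pr}\Big\{\sum_j\mathcal E_j(x)\le3\eta^2d_0\log n\Big\}\le n^{-c_1d_0/(2\kappa)}\le e^{-c_2n}. \tag{A10}$$

*Step 3: Rounding.* Suppose that $|v|_1<\varepsilon n$. Round the entries of $v$, independently and without bias, to neighbouring multiples of $\eta$, obtaining $x$. Since $\eta<1/2$, (A8) shows that $x$ satisfies the hypothesis of (A9). The mean of $|x|_1$ is $|v|_1$.

The function $\mathcal E_j^{1/2}$ is sublinear and vanishes at $v$, so $\mathcal E_j(x)\le\mathcal E_j(x-v)$. By convexity, the mean of the latter can only increase if the rounding errors are replaced by independent signs times $\eta$. It then equals $\eta^2H_n/2\le\eta^2\log n$.

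By Markov's inequality, some rounding has $|x|_1\le3\varepsilon n$ and satisfies the inequality inside (A10). For small $\varepsilon$ there are at most $e^{c_2n/2}$ points of $\eta\mathbb Z^n$ with $|x|_1\le3\varepsilon n$. A union bound completes the proof. ∎

*Proof of (a) and (d). Step 1: The candidate rules.* Reserve the set $J_0$ of the $\lfloor\varepsilon d\rfloor$ coordinates with smallest $|\beta_j|$.

For (a), let $J$ be the complement of $J_0$ and take $f_0(z)=b+a\sum_{j\in J}\beta_jz_j$. Then $E\{f_0(Z)-aS-b\}^2\le C\varepsilon$.

For (d), remove the relevant coordinate from $J$ as well, and take $f_0=\psi(S)$ with $\psi$ bounded and nondecreasing. Truncations of the minimiser (2) approach $\gamma_0$, by convexity and dominated convergence.

Put $d'=\#J$. In either case, Lemma 3(iv) lets us fix $f_0$, $\varepsilon$, $k$ and $\tau>0$ so that, for large $n$,
$$\big[E\{G+2\tau-Yf_0(Z)\}_+^2\big]^{1/2}+\tau\le(d'/n)^{1/2}E\Omega(\mathcal C). \tag{A11}$$

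Let $\Theta$ consist of the tuples with $r_j=0$ for $j\notin J$, and with $r_j\in\pm\mathcal C$ and $\|r_j\|^2\le1/d'$ for $j\in J$. The sign for each $j$ is fixed to agree with the direction of $f_0$ in that coordinate. This set is compact and convex, of dimension at most $C_1n$. It is thin, because $r_j^2\le2^{l_2}/d'\to0$. Every $f_0+U_r$ is a sum of monotone functions of the coordinates outside $J_0$.

*Step 2: The Gaussian design.* Put $b_i=y^if_0(z^i)$. We claim that, with probability tending to one, some $r^*\in\Theta$ has $y^iW^i(r^*)+b_i\ge2\tau$ for all $i$. If not, a separating hyperplane gives a unit vector $v\ge0$ with
$$\max_{r\in\Theta}\sum_iv_i\{y^iW^i(r)+b_i-2\tau\}<0.$$
Apply (A3) conditionally on the data, and restrict the resulting maximum to $\|r\|=1$. With independent standard normal $G^i$, the min–max on the right-hand side of (A3) is at least
$$\max_{r\in\Theta,\ \|r\|=1}W(r)-\Big\{\sum_i(G^i+2\tau-b_i)_+^2\Big\}^{1/2}.$$
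The maximum splits over coordinates and equals $(d')^{1/2}E\Omega(\mathcal C)+O_p(d^{1/2})$. By (A11) the difference is positive with probability tending to one, which proves the claim.

*Step 3: Return to the data.* In Lemma 2 take $\pi$ uniform on $\Theta$ and $\ell=[\tau-Y\{f_0(Z)+u\}]_+^4$. For $\eta\le1/2$, the set $(1-\eta)r^*+\eta\Theta$ has $\pi$-measure at least $\eta^{C_1n}$. At its point $(1-\eta)r^*+\eta r$, the $i$th Gaussian loss is at most $\eta^4\{y^iW^i(r)+b_i\}^4$.

Apply Jensen's inequality on this set, or on all of $\Theta$ in the event that $r^*$ does not exist. We obtain
$$E\Lambda'\le C_1\theta^{-1}\log(1/\eta)+C\eta^4+o(1).$$
The smallest average loss on the real data is at most $\Lambda$. Use Lemma 2, and let $\theta\to\infty$ and then $\eta\to0$. After division by $\tau$, we obtain a sum $f$ of monotone functions of the coordinates outside $J_0$ with
$$\sum_i\{1-y^if(z^i)\}_+^4=o_p(n). \tag{A12}$$

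*Step 4: Repair.* Apply Lemma 4 to the coordinates in $J_0$ of $\xi^i=z^i-y^i\mu/2$, changing signs so that each $u_j$ is monotone in the direction of $\mu_j$. Suppose that no $u=\sum_{j\in J_0}u_j$ has $y^i\{f(z^i)+u(\xi^i)\}>0$ for all $i$.

A separating hyperplane then gives $v\ne0$ in the polar cone, with $y^iv_i\ge0$ and $\sum_iv_if(z^i)\le0$. By Hölder's inequality, Lemma 4 and (A12),
$$|v|_1\le\sum_i|v_i|\{1-y^if(z^i)\}_+\le o_p(1)\,|v|_1.$$
Hence $u$ exists with probability tending to one. The choice of directions gives $y^iu(z^i)\ge y^iu(\xi^i)$, so $f+u$ separates the sample. A small perturbation makes its components strictly monotone. ∎

## APPENDIX 3

### Proof of Theorem 1(b) and (c)

**Lemma 5.** *For $\delta\in(0,1)$ there is $c_\delta>0$ such that, for $y=\pm1$ and every $h\in\mathcal H$ with $\|h\|^2=\delta$,*
$$P_0\{yU_h\le-c_\delta,\ h_j(Z_j)\ne y\text{ for all }j\}\ge c_\delta.$$

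*Proof.* Replacing $h$ by $-h$ if necessary, take $y=-1$. Since $h_j$ has opposite signs on the two half-lines, its variance is at least $\|h_j\|^2/2$. The inequality $e^t\ge1+t+t^2/(2+|t|)$ then gives
$$E_0\exp\{16(h_j-E_0h_j)\}\ge1+3\|h_j\|^2.$$
The set $\{h_j=-1\}$ contributes at most $\|h_j\|^2$ to this expectation.

By (A2), $F=\exp(16\kappa U_h)\prod_j1\{h_j\ne-1\}$ has $E_0F\ge1+2\delta$ and $E_0F^2\le C$. Hence $P_0(F>1+\delta)\ge\delta^2/C$. ∎

**Lemma 6.** *Suppose that $\max_j|\mu_j|\to0$. Let $h=q+r\in\mathcal H$, where $\{r\}$ is thin and $q_jr_j=0$. In any subsequential limit of the law of $(Y,S,U_q)$, there is a constant $a$ such that $U_q-aS$ is independent of $(Y,S)$.*

*Proof.* This is immediate if $\Delta=0$. Otherwise fix $s\in\mathbb R$ and put
$$D_j(z)=h_j(z+s\mu_j)-h_j(z),\qquad\rho_j(z)=\exp(s\mu_jz-s^2\mu_j^2/2)-1.$$
For real $u$ and $v$ we have $(u-v)^2\le2\big|u|u|-v|v|\big|$. Monotonicity, the bound $|h_j|\le1$ and Hölder's inequality with exponents $4/3$ and $4$ therefore give
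$$\|D_j\|^2\le2\big|E_0(h_j|h_j|\rho_j)\big|\le C|\mu_j|\,\|h_j\|^{3/2}.$$
Thus $\sum_j\|D_j\|^2\le C|\mu|_4\to0$. Also $E_0D_j=s\mu_jE_0(Z_jh_j)+O(\mu_j^2\|h_j\|)$. By (A5),
$$U_h(Z+s\mu)=U_h(Z)+sb+o_p(1)$$
under $P_0$, where $b=\sum_j\mu_jE_0(Z_jh_j)$ is bounded.

The shift by $s\mu$ has likelihood ratio $\exp(sS-s^2\Delta^2/2)$. Along a further subsequence, the limit law therefore satisfies
$$E_0\exp(\mathrm itU_h+sS)=\exp(s^2\Delta^2/2+\mathrm itbs)\,E_0\exp(\mathrm itU_h).$$
By (A6), in the limit $U_h$ is $U_q$ plus a normal variable independent of $(U_q,S)$. So the same identity holds for $U_q$. It extends analytically to complex $s$, and shows that $U_q-bS/\Delta^2$ is independent of $S$. The density in (A1) depends only on $(y,S)$, which completes the proof. ∎

*Proof of (b) and (c). Step 1: Constants.* Let $\gamma^*$ be $\gamma_0$ for (b) and $\gamma_1$ for (c), and fix $\gamma<\gamma'<\gamma''<\gamma^*$.

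If the squared term in (1) is truncated at $L$, the infimum increases to $\gamma^*$ as $L\to\infty$. This follows from Fatou's lemma, because the expectations diverge along parameters that escape to infinity. For $\gamma_0$ the argument is applied conditionally on $S$, followed by monotone convergence. Fix $L$ for which the truncated infimum exceeds $\gamma''$.

By (A1), choose $\delta<1/2$ so that events of $P_0$-probability at most $2\delta$ have true probability at most $(\gamma''-\gamma')/(2L)$. Then choose $M$ so that $\mathrm{pr}(|S|>M)$ obeys the same bound and $P_0(|S|>M)\le c_\delta/2$.

The parameters $k$ and $\eta$ are chosen last. Apart from $C_1$, the constants below do not depend on them, provided that $k$ is large and $\eta$ small.

*Step 2: Clipping.* A constant rule misclassifies a whole class. Write any other rule as $f=b_0+\sum_jf_j(z_j)$ with $f_j(0)=0$, and let $h_j$ be $f_j$ clipped to $[-1,1]$. By continuity we can multiply $f$ by a positive number so that $\|h\|^2=\delta$. Put $m=b_0+\sum_jE_0h_j$. If $h_j(z_j)\ne y$ for all $j$, then $yf(z)\le y\{m+U_h(z)\}$.

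Enlarge $\{h_j=y\}$, if it is nonempty, to the smallest half-line $B_j^y$ whose normal probability is a multiple of $2^{-l_3}$. Otherwise let $B_j^y$ be empty. The total probability added is $o(1)$, so these sets have total probability at most $2\delta$. Put
$$V^y=\sum_j1\{Z_j\in B_j^y\},\qquad\omega=\{\min(1,M+1-|S|)-V^Y\}_+.$$
The weight $\omega$ equals one on $\mathcal A=\{|S|\le M,\ V^Y=0\}$, and $\mathrm{pr}(\mathcal A^c)\le(\gamma''-\gamma')/L$. The training error rate of $f$ is at least
$$R(m,h)=n^{-1}\sum_i\omega^i\min\big([y^i\{m+U_h(z^i)\}]_-,1\big). \tag{A13}$$
Since $|U_h|\le2d$, we may assume that $|m|\le2d+1$.

*Step 3: Types.* Call $j$ light if $\|h_j\|^2\le(\log n)/d$. At most $d/\log n$ coordinates are not light. For light $j$, monotonicity gives $h_j^2\le2^{l_2}\|h_j\|^2=O(1/\log n)$ on $T$, so $B_j^y$ meets $T$ in at most a null set.

Write $\bar h=q+r$, where $r_j=\bar h_j1_T$ for light $j$ and $r_j=0$ otherwise. Given the light set, $q$ lies in the unit ball of a space of dimension $O(kd\log\log n)=o(n)$. Partition that ball into $e^{o(n)}$ sets of diameter at most $\eta$.

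The *type* of $(m,h)$ records the light set, the sets $B_j^y$, the part containing $q$, and intervals of length $\eta$ containing $m$ and $\|r\|$. The sets $B_j^y$ are specified by $d$ directions and $2d$ nonnegative integers with sum at most $2^{l_3}=o(n)$. So there are $e^{o(n)}$ types.

For each type fix a representative $(m,h)$, with parts $q$ and $r$, and put $\sigma=\|r\|$. Choose an $\eta$-net $\Theta$, of size at most $e^{C_1n}$, from the tuples $r$ that occur in the type. It is a thin subset of $\mathcal R$, and $q$ and the indicators of the $B_j^y$ are compatible with it.

Let $R^*$ be the minimum over $r'\in\Theta$ of (A13) with $U_q+U_{r'}$ in place of $U_h$. By Lemma 3, every member of every type has $R\ge R^*-e_n$, where $e_n$ does not depend on the type and
$$Ee_n\le C(k^{-1/4}+k^{1/2}\eta)+o(1). \tag{A14}$$

*Step 4: A population bound.* Fix $m_0$ and consider a representative with $|m|\le m_0$. Put $D=1_{\mathcal A}\{\sigma G-Y(m+U_q)\}_+$. We claim that, for some $c_3>0$ and large $n$,
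$$(ED^2)^{1/2}\ge\sigma\gamma^{1/2}+c_3. \tag{A15}$$

Apply Lemma 5 with $y$ chosen so that $ym\le0$. By the choice of $M$ and (A1), the variable $1_{\mathcal A}\{Y(m+U_h)\}_-$ has $L_2$ norm at least some $c_4>0$. By (A5) and Lemma 3(i), $(ED^2)^{1/2}\ge c_4/2-C\sigma$. This proves (A15) for $\sigma$ below a small constant $\sigma_0$.

For $\sigma\ge\sigma_0$,
$$ED^2/\sigma^2\ge E\min\big[\{G-Y(m+U_q)/\sigma\}_+^2,L\big]-L\,\mathrm{pr}(\mathcal A^c).$$
The first term exceeds $\gamma''$ for large $n$. For (b) this is because $\mathrm{pr}(Y=1\mid Z)$ depends only on $S$. For (c), pass to a subsequential limit and condition on the variable $U_q-aS$ of Lemma 6, which then acts as an intercept. Thus $ED^2\ge\sigma^2\gamma'$, and (A15) follows.

*Step 5: The Gaussian design.* Define $R'$ like $R^*$, with $W^i(r')$ in place of $U_{r'}(z^i)$. We show that $R'\ge c_5>0$ with probability tending to one. By Chevet's inequality, the mean of $\max_{r'}\{\sum_iW^i(r')^2\}^{1/2}$ is at most $n^{1/2}+E\Omega(\mathcal R)$. Hence, with probability tending to one,
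$$\max_{r'\in\Theta}\sum_i\{U_q(z^i)+W^i(r')\}^2\le Cn. \tag{A16}$$

By Lemma 5, each class has at least $cn$ observations in $\mathcal A$. If $m_0$ is a large constant and $|m|>m_0$, (A16) shows that half of those with $y^im<0$ have loss one. So suppose that $|m|\le m_0$.

Since $ED^4$ is bounded, there is a constant $N$ such that $\min(D,N)$ satisfies (A15) with $c_3/2$ in place of $c_3$. Put
$$\alpha_i(r')=1_{\mathcal A}^i\,[y^i\{m+U_q(z^i)+W^i(r')\}]_-.$$
Then $N\sum_i\alpha_i(r')$ is the maximum of $-\sum_iv_iy^i\{m+U_q(z^i)+W^i(r')\}$ over $0\le v_i\le N1_{\mathcal A}^i$.

Apply (A3) conditionally on the data. In the resulting problem take $v_i=\min(D^i,N)$, where $D^i$ is formed from observation $i$ and the $i$th entry of the auxiliary normal vector. Since $\big|\|r'\|-\sigma\big|\le\eta$, Lemma 3(iv) shows that the min–max is at least
$$|v|\,\big[|v|-\{\eta+(\sigma+\eta)\gamma^{1/2}+o_p(1)\}n^{1/2}\big].$$
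For small $\eta$ this exceeds $cn$ with probability tending to one. Hence $\sum_i\alpha_i(r')\ge cn/N$ for all $r'\in\Theta$.

By (A16), $\sum_i\alpha_i(r')^2\le Cn$. The inequality $\alpha\le t\min(\alpha,1)+\alpha^2/t$, with $t$ a large constant, now gives $R'\ge c_5$.

*Step 6: Conclusion.* Apply Lemma 2 with $\pi$ uniform on $\Theta$ and the loss in (A13). We have $R^*\le\Lambda\le R^*+C_1/\theta$, and likewise for $R'$ and $\Lambda'$. Since $\theta$ is arbitrary, $ER^*\ge c_5-o(1)$ uniformly over types.

The bounded differences inequality gives $\mathrm{pr}(R^*<c_5/2)\le e^{-cn}$. So, with probability tending to one, $R^*\ge c_5/2$ for all $e^{o(n)}$ types.

Choose $k$ and then $\eta$ so that (A14) is below $c_5/16$. With probability at least $1/2$ for large $n$, every rule then has training error rate at least $c_5/4$. The smallest number of training errors changes by at most one when an observation is replaced. A last use of the bounded differences inequality shows that it exceeds $c_5n/8$ with probability tending to one. ∎
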